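# Universality and Sharp Oscillation Bounds for the Loss Curves of the K-LMS-NET Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first layer of Herbster's K-LMS-NET algorithm runs kernel LMS once for every value of a kernel parameter. We ask what the loss of these runs can look like as a function of the parameter. For a convex combination of two kernels, the standard upper bound on the loss is convex in the mixing weight. We show that the loss itself is arbitrary, down to a scale which we determine. After $\ell$ trials with learning rate $\eta$, the root mean square loss lies in $[0,2/(2-\eta)]$ and is $O(\sqrt{\eta\ell})$-Lipschitz in the mixing angle. Conversely, as $\eta\ell\to\infty$, every function with this range and Lipschitz constant $o(\sqrt{\eta\ell})$ is uniformly approximated by such a curve. For the width of a Gaussian kernel on $\mathbb R^3$, every continuous function with this range is a limit of loss curves. In both cases the greatest possible number of deep local minima has order $\sqrt\ell$ for fixed $\eta$. The data sequences are obtained by making LMS carry out quantum signal processing and ensemble control on its own weight vector.

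## 1 Introduction

We determine which functions can occur as the loss of kernel LMS when its kernel parameter is varied. Fix kernels $k_\alpha(x,x')=\langle\phi_\alpha(x),\phi_\alpha(x')\rangle$ with $k_\alpha(x,x)\le1$, a learning rate $\eta\in(0,1]$, and a data sequence $(x_1,y_1),\dots,(x_\ell,y_\ell)$ with outcomes in $[-1,1]$. The K-LMS-NET algorithm [7] has one LMS *unit* for each $\alpha$. This unit starts from $w_1=0$ and computes

$$e_t=y_t-\langle w_t,\phi_\alpha(x_t)\rangle,\qquad w_{t+1}=w_t+\eta e_t\phi_\alpha(x_t).\tag{1}$$

Its cumulative loss is $L_{[1,\ell]}(\alpha)=\sum_te_t^2$. We call

$$\rho(\alpha)=\sqrt{L_{[1,\ell]}(\alpha)/\ell}$$

the *loss curve* of the data sequence. The second layer averages the clipped predictions of the units with weights $\exp(-L_{[1,t-1]}(\alpha)/8)$. The loss curve therefore determines the density that the algorithm must integrate. It is also the objective faced by anyone who tunes the kernel of LMS.

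There is reason to expect a simple curve. Let $K_\alpha$ be the Gram matrix. For $\eta<1$ the usual potential argument [2] gives

$$L_{[1,\ell]}(\alpha)\le\min_h\Big[\frac{\sum_t(y_t-h(x_t))^2}{1-\eta}+\frac{\|h\|_\alpha^2}{\eta}\Big]=y^\top\big((1-\eta)I+\eta K_\alpha\big)^{-1}y,$$

and the right side is convex in $\alpha$ when $k_\alpha=(1-\alpha)k_0+\alpha k_1$.

Our results have two parts. First, we bound the range and the slope of every loss curve. Second, for both kernel families of [7], we show that the range is the only restriction on the limiting shape and that the slope bound has the right order in $\ell$. For two kernels this holds in a strong form: to any fixed accuracy, the loss curves include all functions with that range whose slope is at most a fixed fraction of the bound. In particular, the second-layer density can have order $\sqrt{\eta\ell}$ modes, separated by valleys that are exponentially deep in $\ell$.

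### 1.1 Related Work

Herbster [7] shows that for two kernels $L_{[1,\ell]}$ is a polynomial of degree at most $2\ell-2$, and computes predictions by isolating critical points. For Gaussians he obtains a polynomial representation by restricting the patterns to a grid. These representations limit the oscillation of the curve, but they do not show that any oscillation occurs.

For gradient descent on one fixed quadratic, the final loss is convex in the step size [17], and empirical tuning curves are often unimodal [12]. Upper bounds on the complexity of step-size tuning appear in [6, 13]. Sharma [14] encodes hard problems in a step size by using piecewise quadratic objectives. Our runs are linear and stable. The cross-validation loss of ridge regression need not be quasiconvex [15], and the risk of least squares can have a prescribed pattern of rises and falls as the dimension grows [3]. To our knowledge, neither a characterization of the attainable curves nor their oscillation rate was known for LMS.

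The construction borrows three ideas. Slowly turning projections drag a vector along almost without loss. This is a form of the quantum Zeno effect [1], and it has also been used to study forgetting in regression [5]. Lemma 4 is a version, for reflections, of the factorization behind Shinnar–Le Roux pulse design [11] and quantum signal processing [10]. Lemma 6 combines computation by holonomy [18] with the commutator argument of ensemble control [9]. We prove the versions that we need.

### 1.2 Preliminaries

Throughout, $B=2/(2-\eta)\in(1,2]$. For $\epsilon\in(0,\frac12)$, a curve makes $N$ *$\epsilon$-swings* if there are $N+1$ increasing parameter values at which it is alternately at most $\epsilon$ and at least $B-\epsilon$.

A *run* is a solution of (1), with features of norm at most one, from any initial state. We write $e$ and $y$ for its vectors of residuals and outcomes. A *jump* is the addition of a vector to the state before some trial.

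**Lemma 1.**

(a) *If $w_1=0$, then $\|e\|\le B\|y\|$ and $\|w_t\|\le\sqrt\eta\|y\|$ for all $t$.*

(b) *If $y=0$, then $\|w_{t+1}\|^2\le\|w_t\|^2-\eta e_t^2$.*

(c) *Inserting jumps $v_1,v_2,\dots$ into a run changes $e$ by at most $\eta^{-1/2}\sum_i\|v_i\|$ in norm.*

*Proof.* Expanding (1) gives $\|w_{t+1}\|^2-\|w_t\|^2\le2\eta(e_ty_t-e_t^2/B)$, which implies (b). For (a), sum over $t$. Cauchy–Schwarz gives the first bound, and $e_ty_t-e_t^2/B\le By_t^2/4$ gives the second. For (c), linearity shows that each jump contributes the residuals of a run started at $v_i$ with zero outcomes. These are bounded by (b). □

A *block* is a finite data sequence whose outcomes are all zero. By (b), it acts on the state as a linear contraction. A block *realizes* an isometry $U$ of a subspace $E$ to *tolerance* $\kappa$ if it sends each $w\in E$ to within $\kappa\|w\|$ of $Uw$. In that case (b) gives

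$$\text{loss on the block}\le2\kappa\|w\|^2/\eta.\tag{2}$$

Since blocks are contractions, concatenating them composes the isometries and adds the tolerances.

We use two classical facts about cosine polynomials $P(\theta)=\sum_{k=0}^nP_k\cos2k\theta$.

- *Jackson's theorem* [4]. An even, $\pi$-periodic, $\Lambda$-Lipschitz function into $[-1,1]$ is uniformly within $O(\Lambda/n)$ of some $P$ with $|P|\le1$. The range is preserved because the Jackson kernel is nonnegative.
- *The Fejér–Riesz theorem* [16, §1.2]. If $P\ge0$, then $P(\theta)=|Q(e^{2i\theta})|^2$ for a real polynomial $Q$ of degree at most $n$.

## 2 The Loss Curves of the First Layer

We begin with a bound for general kernels, and then show that it is sharp for two specific families.

**Theorem 1.** *Suppose that $\phi_\alpha$ and $\phi_\beta$ map into a common Hilbert space and that $\|\phi_\alpha(x_t)-\phi_\beta(x_t)\|\le\Delta$ for all $t$. Then the residual vectors of the two units differ by at most $4\Delta\sqrt\eta\,\ell$ in norm. Moreover,*

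$$0\le\rho(\alpha)\le B,\qquad|\rho(\alpha)-\rho(\beta)|\le4\Delta\sqrt{\eta\ell}.$$

*Proof.* The range follows from Lemma 1(a). Write $\phi_t,w_t,e_t$ for unit $\alpha$, use primes for unit $\beta$, and put $v_t=w_t'-w_t$. Then

$$e_t'-e_t=-\langle w_t',\phi_t'-\phi_t\rangle-\langle v_t,\phi_t\rangle,\qquad v_{t+1}=v_t+\eta(e'_t-e_t)\phi_t+\eta e_t'(\phi_t'-\phi_t).$$

Thus $v_t$ is a run from zero with residuals $e'-e$. Its outcomes have magnitude at most $\Delta\sqrt\eta\|y\|$, and it makes jumps of norm at most $\eta\Delta|e_t'|$. Lemma 1 gives

$$\|e'-e\|\le B\Delta\sqrt{\eta\ell}\,\|y\|+\Delta\sqrt{\eta\ell}\,\|e'\|\le4\Delta\sqrt{\eta\ell}\,\|y\|.$$

Finally, $\|y\|\le\sqrt\ell$. □

### 2.1 Two Parameterized Kernels

**The Mixing Weight of Two Kernels.** Let $k_\alpha=(1-\alpha)k_0+\alpha k_1$. We write $\alpha=\sin^2\theta$ and regard the loss curve as a function of $\theta\in[0,\pi/2]$.

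Linear kernels suffice for our constructions. A pattern is a pair $(u_0,u_1)$ of vectors in the unit ball of $\mathbb R^d$, and $k_i$ is the inner product of the components with index $i$. We call this the *linear pair* of dimension $d$. Its two Hilbert spaces meet only in zero, as [7] requires. Here unit $\alpha$ is ordinary LMS with step size $\eta(1-\alpha)$ on half of the coordinates and $\eta\alpha$ on the other half.

**Theorem 2.**

(i) *For any two kernels, every loss curve takes values in $[0,B]$ and is $4\sqrt{\eta\ell}$-Lipschitz in $\theta$.*

(ii) *There is an absolute constant $C$ with the following property. Let $F:[0,\pi/2]\to[0,B]$ be $\Lambda$-Lipschitz, let $\epsilon\in(0,1)$, and suppose that*

$$\eta\ell\ge C(1+\Lambda)^2\epsilon^{-15}.$$

*Then some data sequence of length $\ell$, for the linear pair of dimension $O(\epsilon^{-3})$, satisfies $|\rho(\theta)-F(\theta)|\le\epsilon$ for all $\theta$.*

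For fixed $\epsilon$, the two parts match in both $\ell$ and $\eta$. We have not optimized the powers of $\epsilon$.

**Corollary 1.** *Fix $\epsilon\in(0,\frac12)$ and let $\eta\ell$ be sufficiently large. For convex combinations of two kernels, both of the following are $\Theta(\sqrt{\eta\ell})$, with constants depending only on $\epsilon$:*

(a) *the greatest number of $\epsilon$-swings of a loss curve;*

(b) *the least size of a set $\mathcal A$ of units such that $\min_{\mathcal A}\rho\le\min\rho+\epsilon$ for every loss curve.*

**The Width of a Gaussian Kernel.** Now let $k_\alpha(x,x')=\exp(-\alpha\|x-x'\|^2)$ on $\mathbb R^d$.

**Theorem 3.**

(i) *Every loss curve takes values in $[0,B]$ and is $\sqrt{2d\eta\ell}$-Lipschitz in $\ln\alpha$.*

*For the remaining parts fix $d\ge3$, $\eta$, $\epsilon\in(0,\frac12)$, and $\mathcal I=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+$.*

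(ii) *For every continuous $F:\mathcal I\to[0,B]$ and all sufficiently large $\ell$, some data sequence of length $\ell$ satisfies $|\rho-F|\le\epsilon$ on $\mathcal I$.*

(iii) *The greatest number of $\epsilon$-swings of a loss curve on $\mathcal I$ is $\Theta(\sqrt\ell)$.*

Thus, for either family, the uniform limits of loss curves are exactly the continuous functions into $[0,B]$. Unlike Theorem 2, Theorem 3(ii) gives no bound on $\ell$ in terms of the slope of $F$.

The slope bound also removes the need, in [7], to discretize the patterns of a Gaussian kernel.

**Corollary 2.** *For Gaussian kernels with $\alpha\in[0,1]$ and arbitrary patterns in $\mathbb R^d$, all $\ell$ predictions of* K-LMS-NET *can be computed to absolute error $\epsilon\in(0,1)$ from $O\big(\sqrt d\,\ell^{3/2}(\ell+\ln\frac1\epsilon)/\epsilon\big)$ units fixed in advance.*

These results are proved in Appendix A from the lemmas of the next section.

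## 3 Constructing the Data Sequences

Our sequences alternate between long *probes* and short blocks. On a probe, a unit's loss is determined by one coordinate of its state, and this coordinate drifts only slightly. The block that follows resets the coordinate to a prescribed function of $\alpha$. All units see the same block, so it must act differently on each of them while costing each almost nothing.

### 3.1 Probing a Coordinate

Let $\xi^+,\xi^-$ be orthonormal, let $0<s\le\frac12$, and put $c=\sqrt{1-s^2}$. A *probe* has features $c\xi^++(-1)^ts\xi^-$ and outcomes $(-1)^t$, for $t=0,1,\dots$.

**Lemma 2.** *There is $b=b(\eta,s)\in[1,B]$, with $B-b\le s^2$, such that the following holds for $\lambda=1-\eta s^2b$. For every $g\in[0,2]$ the probe has a run with*

$$|e_t|=bg\lambda^t,\qquad w_t=\frac{1-g\lambda^t}{s}\,\xi^-+w_t^+\xi^+,\qquad|w_t^+|\le3\eta.$$

*Proof.* Take $w_t^+=-(-1)^t(b-1)g\lambda^t/c$. The residual is then $(-1)^tbg\lambda^t$, and the $\xi^-$ coordinate obeys (1). The $\xi^+$ coordinate obeys (1) if $(b-1)(1+\lambda)=\eta c^2b$, that is, if

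$$(2-\eta)(B-b)=\eta s^2b(2-b).$$

The left side exceeds the right at $b=1$ and does not exceed it at $b=B$. Hence there is a root in $[1,B]$, and it satisfies $B-b\le s^2$. The bound on $w_t^+$ follows from $b-1\le\eta$. □

### 3.2 Moving the State at Small Loss

Let $\gamma$ be a $C^2$ curve of unit vectors, parameterized by $[0,1]$. The *transport* of $w\perp\gamma(0)$ is $\omega(1)$, where

$$\omega'=-\langle\omega,\gamma'\rangle\gamma,\qquad\omega(0)=w.\tag{3}$$

Differentiation shows that $\omega\perp\gamma$ throughout and that $\|\omega\|$ is constant.

**Lemma 3.** *The block with features $\gamma(1/M),\gamma(2/M),\dots,\gamma(1)$ sends each $w\perp\gamma(0)$ to within $O(\|w\|/(\eta M))$ of its transport. The constant depends only on bounds for $\gamma'$ and $\gamma''$.*

*Proof.* Assume $\|w\|=1$. Put $h=1/M$, $\gamma_j=\gamma(jh)$ and $\omega_j=\omega(jh)$, and let $\Pi_j$ project onto $\gamma_j^\perp$. Write the state after $j$ trials as $u_j+a_j\gamma_j$ with $u_j\perp\gamma_j$.

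The state has norm at most one, so $|a_{j+1}|\le(1-\eta)(|a_j|+O(h))$. Since $a_0=0$, we get $|a_j|=O(h/\eta)$. Therefore

$$u_{j+1}=\Pi_{j+1}(u_j+a_j\gamma_j)=\Pi_{j+1}u_j+O(h^2/\eta).$$

By (3), $\omega'$ is parallel to $\gamma$, so Taylor's formula gives $\omega_{j+1}=\Pi_{j+1}\omega_j+O(h^2)$. Thus $\|u_j-\omega_j\|$ grows by $O(h^2/\eta)$ per trial. Summing over the $M$ trials and adding $|a_M|$ proves the lemma. □

### 3.3 Blocks for Two Kernels

Regard $\mathbb C\times\mathbb R$ as Euclidean three-space. A family of reflections indexed by $\theta$ is *admissible* if its unit normal is $(e^{i\sigma\theta}\sin\beta,\cos\beta)$ for constants $\beta\in\mathbb R$ and $\sigma\in\{\pm1\}$.

**Lemma 4.** *Let $P$ be a cosine polynomial of degree at most $n$ with $|P|\le1$. Some product of $n+1$ admissible reflections sends $(0,1)$, for every $\theta$, to a vector whose last coordinate is $P(\theta)$.*

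*Proof.* Say that a family of unit vectors $(\zeta(\theta),h(\theta))$ has *type* $(n,\sigma)$ if, with $z=e^{-2i\sigma\theta}$,

$$e^{-i\sigma\theta}\zeta=\sum_{|k|\le n}c_kz^k,\qquad h=\sum_{|k|\le n}h_kz^k,$$

where the coefficients are real and $h_k=h_{-k}$. Write $1-P^2=|Q(e^{2i\theta})|^2$ with $Q$ real and of degree at most $2n$. Then $\big(e^{i(1-2n)\theta}Q(e^{2i\theta}),P\big)$ has type $(n,1)$. Reflections are involutions, so it suffices to carry this family to $(0,1)$.

Put $c_k^\pm=(c_k\pm c_{-k})/2$. An admissible reflection with sign $\sigma$ fixes $\operatorname{Im}(e^{-i\sigma\theta}\zeta)$ and applies a constant plane reflection, which we may choose freely, to $(\operatorname{Re}(e^{-i\sigma\theta}\zeta),h)$. It therefore preserves the type, fixes each $c_k^-$, and applies that plane reflection to each $(c_k^+,h_k)$.

Suppose $n\ge1$. The coefficient of $z^{2n}$ in $|\zeta|^2+h^2=1$ gives $c_nc_{-n}+h_n^2=0$, or

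$$(c_n^+)^2+h_n^2=(c_n^-)^2.$$

Choose a reflection taking $(c_n^+,h_n)$ to $(c_n^-,0)$. Afterwards $h_{\pm n}=c_{-n}=0$, and the coefficient of $z^{2n-1}$ gives $c_nc_{1-n}=0$. If $c_n=0$, the family has type $(n-1,\sigma)$. Otherwise the $c_k$ are supported on $2-n\le k\le n$. Since $e^{i\sigma\theta}\zeta=z^{-1}e^{-i\sigma\theta}\zeta$, the family then has type $(n-1,-\sigma)$.

After $n$ such steps the family has the form $(c_0e^{i\sigma\theta},h_0)$. One more reflection takes it to $(0,1)$. □

For the linear pair we use the feature map

$$\phi_\theta(u_0,u_1)=u_0\cos\theta+iu_1\sin\theta\in\mathbb C^d,$$

with the real inner product. The pattern $(u,\pm u)$ then has feature $e^{\pm i\theta}u$.

**Lemma 5.** *Let $A:[0,\pi/2]\to[-1,1]$ be $\Lambda$-Lipschitz, let $\kappa\in(0,1)$, and let $u,u',u''\in\mathbb R^d$ be orthonormal. There is a block of $O((1+\Lambda)^2/(\eta\kappa^3))$ trials with the following properties for every $\theta$. Its features lie in $\mathbb Re^{i\theta}u+\mathbb Cu'+\mathbb Cu''$. Started from $e^{i\theta}u$, it incurs loss at most $2\kappa/\eta$, and its final coordinate along $e^{i\theta}u$ is within $\kappa$ of $A(\theta)$.*

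*Proof.* Identify $\mathbb C\times\mathbb R$ with $E=\mathbb Cu'+\mathbb Re^{i\theta}u$. An admissible normal becomes $\nu=e^{i\sigma\theta}u'\sin\beta+e^{i\theta}u\cos\beta$. Consider the half circle

$$\gamma(\tau)=e^{i\theta}u''\cos\pi\tau+\nu\sin\pi\tau.$$

The function $\gamma'/\pi$ solves (3). Hence transport sends $\nu$ to $-\nu$, and it fixes the vectors of $E$ orthogonal to $\nu$. It is the required reflection.

Moreover, $\gamma(\tau)$ is the feature of the pattern $(v+v',v+\sigma v')$, where

$$v=u''\cos\pi\tau+u\cos\beta\sin\pi\tau,\qquad v'=u'\sin\beta\sin\pi\tau.$$

This pattern consists of unit vectors and does not depend on $\theta$. By Lemma 3, a single block of $M$ trials realizes the reflection for all $\theta$, to tolerance $O(1/(\eta M))$.

Apply Jackson's theorem to the even $\pi$-periodic extension of $A$. This gives $P$ with $|P|\le1$, $|P-A|\le\kappa/2$ and degree $n=O((1+\Lambda)/\kappa)$. Realize each reflection from Lemma 4 with $M=O((n+1)/(\eta\kappa))$ trials, so that the total tolerance is at most $\kappa/2$. The loss bound follows from (2). □

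### 3.4 Blocks for Gaussian Kernels

Let $\Phi$ be the canonical feature map of $\exp(-\|x-x'\|^2/2)$ on $\mathbb R^3$, and take $\phi_\alpha(x)=\Phi(\sqrt{2\alpha}\,x)$. The map $\Phi$ is smooth. Differentiating the kernel shows that $\xi_0=\Phi(0)$ and $\xi_i=\partial_i\Phi(0)$, for $i=1,2,3$, are orthonormal. Put $J_{ij}=\xi_j\xi_i^\top-\xi_i\xi_j^\top$. Then $\exp(fJ_{12})$ rotates $E=\operatorname{span}(\xi_1,\xi_2)$ through the angle $f$.

**Lemma 6.** *Fix $\eta$, $\mathcal I$ and $\kappa>0$. Each of the following is realized on $E$ to tolerance $\kappa$, by a single block for all $\alpha\in\mathcal I$:*

(a) *the rotation $\exp(f(\alpha)J_{12})$, for any continuous $f$;*

(b) *the rotation $\exp(N\psi(\alpha)J_{12})$, for any integer $N\ge1$, using $O(N^2)$ trials. Here $\psi$ is a certain continuous function, independent of $N$, with $\psi(\alpha_-)<\psi(\alpha_+)$.*

*Proof.* A smooth loop $x(\tau)$ based at the origin gives a curve $\gamma=\phi_\alpha\circ x$. Transport along it is an orthogonal operator $U_\alpha$ on $\xi_0^\perp$, which is norm-continuous in $\alpha$. Reversing the loop inverts the operator. Let $G$ be the closure, in operator norm uniformly on $\mathcal I$, of the group generated by these families. By Lemma 3, every member of $G$ is realized to any tolerance.

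Take a loop $x$ of signed area $\frac12$ in the $(i,j)$ coordinate plane, and shrink it by a factor $r$. With $X=\sqrt{2\alpha}(x_i\xi_i+x_j\xi_j)$, we have $\gamma=\xi_0+rX+O(r^2)$ and $\gamma'=rX'+O(r^2)$. For a unit vector $w\perp\xi_0$, (3) gives $\omega=w+O(r)$. Projecting (3) onto $\xi_0^\perp$ and integrating, we obtain

$$U_\alpha=I-r^2\int_0^1XX'^\top d\tau+O(r^3)=I+r^2\alpha J_{ij}+O(r^3).\tag{4}$$

(a) Let $\mathfrak g$ be the set of continuous operator families $Y$ with $e^{tY}\in G$ for all real $t$. It is closed. It is also a Lie algebra, by the norm-convergent product formulas

$$e^{Y+Z}=\lim_N\big(e^{Y/N}e^{Z/N}\big)^N,\qquad e^{[Y,Z]}=\lim_N\big(e^{Y/N}e^{Z/N}e^{-Y/N}e^{-Z/N}\big)^{N^2}.$$

Taking $r^2=t/N$ in (4), raising to the power $N$ and letting $N\to\infty$ shows that $\alpha J_{ij}\in\mathfrak g$. Each of $J_{12},J_{13},J_{23}$ is, up to sign, the commutator of the other two. By induction, $\alpha^kJ_{ij}\in\mathfrak g$ for all $k\ge1$. Since $0\notin\mathcal I$, these powers of $\alpha$ span a dense subspace of $C(\mathcal I)$. Hence $fJ_{12}\in\mathfrak g$.

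(b) Take $(i,j)=(1,2)$ in (4). On the complexified space, $\alpha J_{12}$ has the simple isolated eigenvalue $i\alpha$, with a unit eigenvector $\chi$ whose real and imaginary parts span $E$. Under a small perturbation such an eigenvalue stays simple and varies continuously, and both it and its eigenvector move by at most a constant times the norm of the perturbation [8, Ch. IV].

Apply this to $(U_\alpha-I)/r^2$. For small $r$, the orthogonal operator $U_\alpha$ has an eigenvalue $e^{i\psi(\alpha)}$, with $\psi$ continuous and $\psi(\alpha)=r^2\alpha+O(r^3)$. A corresponding unit eigenvector lies within $O(r)$ of $\chi$. Because $U_\alpha$ is an isometry,

$$\|U_\alpha^N\chi-e^{iN\psi(\alpha)}\chi\|=O(r)\quad\text{uniformly in }N.$$

Fix $r$ so small that $\psi(\alpha_-)<\psi(\alpha_+)$ and that $U_\alpha^N$ is within $\kappa/2$ of $\exp(N\psi J_{12})$ on $E$. Traverse the loop $N$ times, using $O(N/(\eta\kappa))$ trials each time. By Lemma 3 this adds at most $\kappa/2$ to the tolerance. □

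## A Additional Proofs

In each construction, $\delta$ is a sufficiently small multiple of $\epsilon$ and $T=\lceil\delta^{-3}\rceil$. The sequence consists of $T$ cycles. Each cycle is a probe of $m$ trials followed by a block of at most $D$ trials, where $m=\lfloor\ell/T\rfloor-D$. We pad to length $\ell$ with initial trials of outcome zero, which have no effect. We will ensure that

$$T(D+1)\le\delta\ell,\tag{5}$$

so that $(1-\delta)\ell\le mT\le\ell$.

For the analysis only, we compare each unit with a *reference run*, which starts at zero and is allowed to jump.

**Claim 1.** *Let $F\in[0,B]$, and suppose that a unit's probes have $\eta ms^2=\Omega(\delta)$. Suppose also that its reference run has*

- *residuals of magnitude $F+O(\delta)$ on all probe trials,*
- *total loss $O(1/(\eta s^2))$ on the blocks, and*
- *jumps of total norm $O(1/s)$.*

*Then this unit has $\rho=F+O(\delta)$.*

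*Proof.* We have $1/(\eta s^2)=O(m/\delta)=O(\delta^2\ell)$. The reference residual vector therefore has norm $(F+O(\delta))\sqrt\ell$. By Lemma 1(c), removing the jumps changes it by $O(\delta\sqrt\ell)$. □

*Proof (of Theorem 2).* (i) Let $\phi_0,\phi_1$ be feature maps of $k_0,k_1$. The feature $(\phi_0(x)\cos\theta,\phi_1(x)\sin\theta)$ is 1-Lipschitz in $\theta$, so Theorem 1 applies.

(ii) Take an orthonormal basis $u_+,u_-,u_1',u_1'',\dots,u_T',u_T''$ of $\mathbb R^{2T+2}$. Put

$$\kappa=\delta^3,\qquad D=\Big\lceil\frac{C'(1+\Lambda)^2}{\eta\delta^{11}}\Big\rceil,$$

where $C'$ is a large absolute constant. If $C$ is large enough, then (5) holds and $\eta m\ge\delta^{-5}$. Set $s^2=\delta/(\eta m)$, and note that $T=O(1/s)$.

On trial $t$ of a probe, both components of the pattern are $cu_++(-1)^tsu_-$. Thus $\xi^\pm=e^{i\theta}u_\pm$, and $s$, $b$ and $\lambda$ do not depend on $\theta$. The number $q=\lambda^m=(1-b\delta/m)^m$ lies in $[1-2\delta,1-\delta/2]$. Define

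$$g(\theta)=\frac{F(\theta)}B,\qquad A(\theta)=\frac{1-g(\theta)}{1-qg(\theta)}\in[0,1].$$

Since $|dA/dg|\le1/(1-q)$, the function $A$ is $(2\Lambda/\delta)$-Lipschitz. The $j$th block is the one given by Lemma 5 for $A$, $\kappa$ and $u_-,u_j',u_j''$. It has at most $D$ trials. What it leaves in $\mathbb Cu_j'+\mathbb Cu_j''$ is orthogonal to all later features and plays no further part.

Before each probe, the reference run jumps in its $\xi^\pm$ coordinates to the initial state of Lemma 2 for $g(\theta)$. Its probe residuals then have magnitude $bg\lambda^t=F(\theta)+O(\delta)$.

The probe moves the $\xi^-$ coordinate from $(1-g)/s$ to $(1-qg)/s$. By the choice of $A$, the block returns it to within $\kappa/s$ of $(1-g)/s$. Hence the first jump has norm at most $1/s+3\eta$, and each later jump has norm at most $\kappa/s+6\eta$. The total is $O(1/s)$. The blocks incur total loss at most $2T\kappa/(\eta s^2)=O(1/(\eta s^2))$. Claim 1 gives $\rho(\theta)=F(\theta)+O(\delta)$, with an absolute constant. □

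*Proof (of Corollary 1).* The upper bounds follow from Theorem 2(i), using an evenly spaced grid in $\theta$ for (b).

For the lower bound in (a), apply Theorem 2(ii) to $F(\theta)=B\sin^2(N\theta)$, with $N$ a small multiple of $\sqrt{\eta\ell}$.

For (b), given any $N$ units, there is a $\theta^*$ at distance at least $\pi/(4N)$ from all of them. If $N$ is at most a small multiple of $\sqrt{\eta\ell}$, some loss curve is within $\frac14$ of $\min(1,4N|\theta-\theta^*|/\pi)$. All $N$ units then have $\rho\ge\frac34$, whereas $\rho(\theta^*)\le\frac14$. □

*Proof (of Theorem 3).* (i) Let $p_\alpha$ be the density of $\mathcal N(0,2\alpha I_d)$. The functions $v\mapsto\sqrt{p_\alpha(v)}\,e^{i\langle v,x\rangle}$ are features for $k_\alpha$ in $L^2(\mathbb R^d)$. With $u=\ln(\beta/\alpha)$, the squared distance between the features of $x$ at $\alpha$ and at $\beta$ is

$$2-2\cosh(u/2)^{-d/2}\le d\ln\cosh(u/2)\le du^2/8.$$

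Now apply Theorem 1. This also gives the upper bound in (iii).

For the constructions we work in $\mathbb R^3$, with the features of Sect. 3.4. Constants may depend on $\mathcal I$, and limits are taken as $\ell\to\infty$, uniformly on $\mathcal I$. Put $\kappa=T^{-2}$ and $a^2=\delta/(\eta m)$. The probes use the patterns $((-1)^ta,0,0)$. Their features have the form required in Sect. 3.1, with

$$s^2=\frac{1-e^{-4\alpha a^2}}2\sim\frac{2\alpha\delta}{\eta m},\qquad\xi^-\to\xi_1,\qquad\lambda^m\to q(\alpha):=e^{-2\alpha B\delta}.$$

Also $\xi_2\perp\xi^\pm$, because $\langle\xi_2,\Phi(x)\rangle=x_2e^{-\|x\|^2/2}$.

(ii) Let $g=F/B$. Define positive continuous functions $h_j$ of $\alpha$ by

$$h_1=1,\qquad h_{j+1}^2=h_j^2+(1-qg)^2-(1-g)^2.$$

For $j\le T$, the vectors

$$V_j=(1-qg)\xi_1+h_j\xi_2,\qquad W_j=(1-g)\xi_1+h_{j+1}\xi_2$$

have the same norm, which is at most $\sqrt{T+2}$. Both lie in the open upper half of $E$, so a rotation through a continuous angle $f_j(\alpha)$ takes $V_j$ to $W_j$. Let the $j$th block realize this rotation to tolerance $\kappa$, by Lemma 6(a). These blocks do not depend on $\ell$, so (5) holds for large $\ell$.

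Before the $j$th probe, the reference run jumps to the initial state of Lemma 2 for $g(\alpha)$, plus $h_j\xi_2/s$. Before the $j$th block, it jumps to $V_j/s$. The first jump has norm $O(1/s)$. Each of the other $2T-1$ jumps has norm at most $(\kappa\sqrt{T+2}+o(1))/s$, so the total is $O(1/s)$. By (2), the blocks incur total loss at most

$$\frac{2\kappa T(T+2)}{\eta s^2}=O\Big(\frac1{\eta s^2}\Big).$$

The probe residuals have magnitude $bg\lambda^t=F(\alpha)+O(\delta)$. Claim 1 now proves (ii).

(iii) In every cycle use the block of Lemma 6(b), with $N=\lfloor c_0\sqrt\ell\rfloor$. Since $D=O(N^2)$, condition (5) holds for a small enough constant $c_0>0$. By the intermediate value theorem, there are $\Omega(\sqrt\ell)$ increasing values of $\alpha$ at which $N\psi(\alpha)$ runs through consecutive multiples of $\pi$.

At an even multiple, the block realizes the identity on $E$, and we take $g=0$. At an odd multiple, it realizes minus the identity, and we take $g=2/(1+q)$. In both cases the realized isometry sends $(1-qg)\xi_1$ to $(1-g)\xi_1$.

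Use the reference run from (ii) with this $g$ and with all $h_j=0$. The same estimates hold for its jumps and its block loss. Its probe residuals vanish at even multiples and have magnitude $B+O(\delta)$ at odd multiples. By Claim 1, the curve makes $\Omega(\sqrt\ell)$ $\epsilon$-swings. □

*Proof (of Corollary 2).* By Lemma 1(a), $L_{[1,t]}\le4t$. Hence the weights lie in $[e^{-\ell/2},1]$, and the floor that [7] places on them is never active. For a small constant $c_1$, the interval $[0,c_1\epsilon e^{-\ell/2}]$ carries at most a fraction $c_1\epsilon$ of the total weight. As in [7, Lemma 4], we discard it.

Cut the remaining range into cells of equal length in $\ln\alpha$, so that the features used for Theorem 3(i) vary by at most $\Delta=c_1\epsilon\ell^{-3/2}$ on each cell. The number of cells is as stated in the corollary. By Theorem 1, within a cell each prediction varies by at most $4\Delta\ell$, and each cumulative loss varies by at most $16\Delta\ell^{3/2}$.

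Represent each cell by one of its units, weighted by the cell's Lebesgue measure. This changes the weights by factors $1+O(c_1\epsilon)$ and the clipped predictions by $O(c_1\epsilon)$. The weighted average therefore changes by at most $\epsilon$ when $c_1$ is small enough. □
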